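# The Randomness Cost of Privacy Amplification for Matrix Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much secret randomness the batches of a differentially private (DP) training run must contain for privacy amplification to hold. Balls-in-bins batching and Poisson sampling spend fresh randomness on each of the $N$ examples, and their analyses rely on this independence. We keep each example's participation distribution fixed and allow any dependence between examples. For a fixed matrix mechanism with $n$ rounds and model dimension $d\ge2$, every level of amplification strictly between none and full costs $\Theta(d\log(1+N/d))$ bits. When $1\ll d\ll N$, we find the leading constant along the whole trade-off between privacy and randomness. Full amplification then costs $(nd/2)\log_2(N/d)$ bits to first order, whatever the noise. When $d\gg N$, we find the cost of full amplification for every non-negative correlation matrix, and the whole trade-off for DP-SGD. Our upper bounds hold against adaptively chosen gradients.

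## 1 Introduction

A matrix mechanism releases $Cx+z$, where the rows of $x$ are sums of clipped gradients, $C$ is a correlation matrix, and $z$ is Gaussian noise. Random batches improve its privacy. Choquette-Choo et al. [1] account for this improvement nearly exactly under *balls-in-bins batching*, which places each example in one of $b$ batches and reuses the batches in every epoch.

Their proof reveals the batches of all examples but one. This is harmless because the assignments are independent. They also observe that if the batching randomness leaks, for instance through an attack on the generator, the unamplified guarantee survives.

These two facts leave a gap. If the batches come from a seed shorter than the list of assignments, the assignments are dependent and the proof does not apply. Moreover, the output of training is itself a noisy measurement of the batches, so it may expose the seed without any leak.

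> *We determine how much entropy the batches need in order to amplify privacy. For full amplification, in both low and high dimension, it is the amount of information that a training run can reveal about independent batches.*

### 1.1 Our Contributions

#### 1.1.1 The Cost of Amplification

Theorem 2.5 states the following results formally. "Full amplification" means a guarantee arbitrarily close to that of independent batching.

**All dimensions:** Any guarantee strictly between those of independent batching and of public batches costs $\Theta(d\log(1+N/d))$ bits.

**Low dimension:** For $1\ll d\ll N$ and every non-negative $C$, the leading constant at every privacy level is the value of an optimization problem about one example. Full amplification costs $(nd/2)\log_2(N/d)$ bits, which is $o(1)$ per example.

**High dimension:** For $d\gg N$, the cost per example of full amplification is the largest mutual information between one example's participation and the output. For DP-SGD we obtain the whole trade-off. There, full amplification costs exactly the expected privacy loss that it removes. With correlated noise it can cost strictly more.

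#### 1.1.2 Consequences for Implementations

**Short seeds:** Our high-dimensional lower bound holds for every $N$. Take DP-SGD with $d\ge N=50{,}000$, 20 epochs and noise multiplier 2. If batches generated from a 256-bit seed give $(\varepsilon,\delta)$-DP, then deterministic batches already give $(\varepsilon+0.005,\,1.005\,\delta)$-DP.

This concerns the usual, information-theoretic definition. The attack enumerates seeds, so a cryptographic generator can still provide computational DP [2].

### 1.2 Background and Prior Work

**Privacy amplification:** Balls-in-bins batching was proposed in [1] and by Chua et al. [3]. Later work gives deterministic accounting [4, 5] and asks which participation distribution is best [6]. These analyses treat examples independently. Dependence is known to hurt in particular schemes, including cluster sampling [7], shuffling [8] and truncated batches [9]. Bun et al. [7] is the closest precedent for our attacks, since there too other records reveal whether the target was sampled. Our lower bounds cover every joint distribution with the prescribed marginals.

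**Randomness in DP:** Canonne, Su and Vadhan [10] and Hopkins and Moran [11] study the randomness complexity of private algorithms. Kalinin and Pagh [12] reduce the secret randomness in the noise of DP-SGD to a constant number of bits per coordinate. We leave the noise ideal and count the randomness in the batches.

**Techniques from information theory:** Our sampler adapts the soft covering of Wyner [13] and Han and Verdú [14]. To make one codebook work for all adaptive adversaries, we count polynomial threshold functions, as in the non-constructive generators discussed in [15]. The chain rule in Section 3.1 follows the area theorems of coding theory [16]. The attack in Section 3.2 is a noisy form of coin weighing [17]. Section 4.3 uses Sibson's information [18] in the manner of Arimoto's strong converse [19].

### 1.3 Comparison to Lampert et al.

Our upper bounds pass through approximate max-information [20, 21]. Lampert, Cairney-Leeming and Zakerinia [22] bound it linearly in the dataset size for the Gaussian mechanism and streaming DP-SGD. Their secret is the data, and their goal is generalization. Our secret is the batch assignment, which persists across adaptive rounds with correlated noise. We also need exact leading constants in two regimes of $d$, so we prove the required bounds directly.

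### 1.4 Future Directions

Some leading constants remain open. They include those for bounded $d$, for general $d=\Theta(N)$, and for intermediate privacy levels when $d\gg N$ and $C$ is not diagonal. Our upper bounds keep $n$ fixed and converge slowly. The low-dimensional codebook is not explicit, and an efficient construction would be valuable.

## 2 Batching Schemes and Their Randomness Cost

### 2.1 The model

Entropy, written $\mathrm{Ent}$, is in nats. Fix an invertible, lower-triangular, non-negative $C\in\mathbb R^{n\times n}$, and $\sigma,\varepsilon>0$. A *pattern* $s\in\{0,1\}^n$ lists the rounds in which an example participates. Fix a distribution $p$ on patterns, with support $\mathcal S$ of size $m\ge2$.

For balls-in-bins with $n=bE$, $p$ is uniform on the indicators of $\{i,i+b,\dots,i+(E-1)b\}$ for $i\in[b]$. For Poisson sampling, $p$ is a product distribution.

**Definition 2.1.** A *batching scheme* is a random vector $S=(S_1,\dots,S_N)\in\mathcal S^N$ with each $S_j\sim p$, independent of the data and the noise. Its law is public and its value is secret.

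A *dataset* specifies gradients $g_{j,t}$ in the unit ball of $\mathbb R^d$, each a Borel function of the earlier outputs $y_{<t}$. The output is
$$y=Cx+z,\qquad x_t=\sum_j S_j(t)\,g_{j,t},$$
where $z$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. Adjacent datasets differ by setting one example's gradients to zero.

Write $H_\alpha(P,Q)=\int(P-\alpha Q)_+$. A scheme is $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}\le\delta$ between the outputs on all adjacent datasets, in both orders. Let $\mathsf{Rand}(N,d,\delta)$ be the infimum of $\mathrm{Ent}(S)$ over such schemes. It is non-decreasing in $d$. Implicit constants never depend on $N$, $d$ or the dataset.

For a distribution $\pi$ on $\mathcal S$, let
$$P_\pi=\sum_s\pi(s)\,\mathcal N(Cs,\sigma^2I),\qquad Q=\mathcal N(0,\sigma^2I),$$
$$h_+(\pi)=H_{e^\varepsilon}(P_\pi,Q),\qquad h_-(\pi)=H_{e^\varepsilon}(Q,P_\pi).$$
Both functions are convex and continuous.

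**Lemma 2.2** ([23, Lemma 4.5], applied as in [1, Lemma 3.2]). *Let the patterns be i.i.d. from $\pi$. Let $\mathcal M$ and $\mathcal M'$ be the output laws before and after one example is set to zero. Then $H_{e^\varepsilon}(\mathcal M,\mathcal M')\le h_+(\pi)$ and $H_{e^\varepsilon}(\mathcal M',\mathcal M)\le h_-(\pi)$.*

Independent batching and public batches therefore give, respectively,
$$\delta_{\rm amp}=\max\{h_+(p),h_-(p)\},\qquad \delta_{\rm pub}=\sum_sp(s)\,h_+(\mathbf 1_s).$$
Here $\mathbf 1_s$ is the point mass at $s$, on which $h_+$ and $h_-$ agree.

### 2.2 Splits

Partial knowledge of an example's pattern replaces $p$ by a random posterior with mean $p$.

**Definition 2.3.** A *split* is a probability measure $\nu$ on distributions $\pi$ over $\mathcal S$ with $\mathbb E_\nu\pi=p$. It is *$\delta$-feasible* if $\mathbb E_\nu h_+\le\delta$ and $\mathbb E_\nu h_-\le\delta$. For a cost function $c$, let
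$$R_c(\delta)=\inf\{\mathbb E_\nu\, c(\pi):\nu\text{ is a $\delta$-feasible split}\}.$$

**Lemma 2.4.** *Let $c\ge0$ be bounded and lower semicontinuous. On $[\delta_{\rm amp},\infty)$, the function $R_c$ is continuous and the infimum is attained by a finitely supported split. Moreover $R_c(\delta_{\rm amp})=c(p)$. If $c$ vanishes exactly on point masses, then $R_c(\delta)>0$ if and only if $\delta<\delta_{\rm pub}$.*

*Proof.* Weak compactness gives attainment. Carathéodory's theorem, applied to $(\pi,h_+,h_-,c)$, gives finite support. Mixing splits shows that $R_c$ is convex, so it is continuous for $\delta>\delta_{\rm amp}$. It is non-increasing, and weak compactness makes it lower semicontinuous, so it is continuous at $\delta_{\rm amp}$ too. The last claim holds because there is only one split into point masses.

It remains to show that a $\delta_{\rm amp}$-feasible split $\nu$ is concentrated at $p$. With $L_\pi=dP_\pi/dQ$,
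$$h_+(\pi)=\mathbb E_Q(L_\pi-e^\varepsilon)_+,\qquad h_-(\pi)=e^\varepsilon\,\mathbb E_Q(e^{-\varepsilon}-L_\pi)_+ .$$
Let $a\in\{e^\varepsilon,e^{-\varepsilon}\}$ be the threshold of the one that equals $\delta_{\rm amp}$ at $p$. Since $L_p$ is unbounded, $\delta_{\rm amp}>0$. Since $L_p\ge p(0)$, this gives $p(0)<a$ in either case.

Feasibility forces equality in Jensen's inequality. Hence, for $\nu$-almost every $\pi$, the continuous functions $F=L_p-a$ and $G=L_\pi-a$ satisfy $FG\ge0$ everywhere. They are multilinear polynomials in $u_t=\exp((C^\top y)_t/\sigma^2)$, and $u$ ranges over all of $(0,\infty)^n$. The constant term of $F$ is negative and its other coefficients are non-negative.

The polynomial $F$ is irreducible. Otherwise $F=(A+\alpha)(B+\beta)$, where $\alpha\beta<0$ and $A,B$ are non-zero polynomials in disjoint variables without constant terms. Then $\beta A$, $\alpha B$ and $AB$ all have non-negative coefficients, which contradicts $(\beta A)(\alpha B)=\alpha\beta AB$.

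Choose a variable $u_t$ of $F$, and write $F=u_tF_1+F_0$ and $G=u_tG_1+G_0$. When the other variables are small, $F$ changes sign at $u_t=-F_0/F_1>0$, so $G$ vanishes there. Thus $F_1G=G_1F$ identically, and $F$ divides $G$. As $G$ is multilinear and uses only variables of $F$, it is a constant multiple of $F$. Both have $Q$-mean $1-a\ne0$. So $G=F$ and $\pi=p$. ∎

### 2.3 The main theorem

We use two kinds of cost. The first is the number of undetermined rounds,
$$r(\pi)=\#\{t:\ 0<\Pr\nolimits_{s\sim\pi}[s(t)=1]<1\}.$$
For balls-in-bins and Poisson sampling, $r(p)=n$.

For the second, call a dataset with one example, in any dimension, a *probe*. For a probe $\mathcal A$, let $I_{\mathcal A}(\pi)$ be the mutual information between a pattern drawn from $\pi$ and the output. This is continuous in $\pi$. Let $I^\star=\sup_{\mathcal A}I_{\mathcal A}$. The probe with $d=1$ and constant gradient 1 gives
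$$I_0(\pi)=\mathbb E_{s\sim\pi}\frac{\|Cs\|^2}{2\sigma^2}-\mathrm{KL}(P_\pi\|Q),$$
which is the expected privacy loss that amplification removes. Each of $r$, $I_0$ and $I^\star$ is bounded, lower semicontinuous, and zero exactly on point masses.

If $C$ is diagonal, then $I^\star=I_0$. Indeed, from the constant probe's output $w_t$ we can simulate any probe by releasing $g_tw_t+\mathcal N(0,\sigma^2(I-g_tg_t^\top))$.

In general $I^\star$ can be larger. Take $n=b=2$ and $C=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. The gradients $(1,1)$ separate the two output means by 1, while $(1,-1)$ separate them by $\sqrt5$.

**Theorem 2.5.** *Fix $\delta>\delta_{\rm amp}$, and let $N\to\infty$ with $d=d(N)$.*

*(a) If $d\to\infty$ and $d/N\to0$, then*
$$\mathsf{Rand}(N,d,\delta)=(R_r(\delta)+o(1))\,\frac d2\ln\frac Nd .$$
*The constant $R_r(\delta)$ tends to $r(p)$ as $\delta\downarrow\delta_{\rm amp}$.*

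*(b) If $d/N\to\infty$, then*
$$\sup_{\mathcal A}R_{I_{\mathcal A}}(\delta)-o(1)\le\frac{\mathsf{Rand}(N,d,\delta)}N\le R_{I^\star}(\delta)+o(1).$$
*Both constants tend to $I^\star(p)$ as $\delta\downarrow\delta_{\rm amp}$.*

*(c) If $C$ is diagonal and $d\ge N$, then $\mathsf{Rand}(N,d,\delta)=(R_{I_0}(\delta)+o(1))N$.*

*(d) If $\delta<\delta_{\rm pub}$, then $\mathsf{Rand}(N,d,\delta)=\Theta(d\ln(1+N/d))$, uniformly over $d\ge2$.*

## 3 Recovering the Batches from the Output

Both attacks use the other examples to learn where the target participates.

**Lemma 3.1.** *Fix an $(\varepsilon,\delta)$-DP scheme and an example $j$. Let the other examples' gradients lie in the first $d-1$ coordinates and depend only on those coordinates of the output. Let $U$ be a randomized function of those coordinates. Then the distribution of the posterior $\mathrm{Law}(S_j\mid U)$ is a $\delta$-feasible split.*

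*Proof.* The posterior has mean $p$. Give example $j$ the constant gradient $e_d$. The last output column is $CS_j+z'$ with the example and $z'$ without it, where $z'$ is independent of $(S,U)$. The law of $(S,U)$ is the same in both cases. So the two hockey-stick divergences between $(U,CS_j+z')$ and $(U,z')$ equal $\mathbb E\,h_\pm(\mathrm{Law}(S_j\mid U))$. By post-processing they are at most $\delta$. ∎

By averaging, the lemma also holds if the other gradients are drawn at random and included in $U$. Taking $U$ constant shows that no scheme improves on $\delta_{\rm amp}$.

### 3.1 High dimension

**Theorem 3.2.** *If $\mathcal A$ is a probe in dimension $d_0$ and $d\ge d_0N$, then $\mathsf{Rand}(N,d,\delta)\ge N R_{I_{\mathcal A}}(\delta)$.*

*Proof.* Let each example $i$ run $\mathcal A$ in its own $d_0$ coordinates, with output $Y_i$. Given $S$, these outputs are independent, and the law of $Y_i$ depends only on $S_i$. With $\pi_j=\mathrm{Law}(S_j\mid Y_{<j})$, the chain rule gives
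$$\mathrm{Ent}(S)\ge I(S;Y_1,\dots,Y_N)=\sum_jI(S_j;Y_j\mid Y_{<j})=\sum_j\mathbb E\,I_{\mathcal A}(\pi_j).\tag{1}$$
Apply Lemma 3.1 with the examples $i<j$ running $\mathcal A$ and the examples $i>j$ set to zero. It shows that each term is at least $R_{I_{\mathcal A}}(\delta)$. ∎

**Corollary 3.3** (Short seeds). *Let $d\ge N$, and set*
$$\mu=\min_{s\in\mathcal S}\frac{\|Cs\|}\sigma,\qquad \gamma=1-\max_{s\ne s'\in\mathcal S}e^{-\|C(s-s')\|^2/8\sigma^2}.$$
*Suppose that a scheme is $(\varepsilon,\delta)$-DP and $\theta=\mathrm{Ent}(S)/(\gamma N)<1$. Then the Gaussian mechanism with sensitivity $\mu$ and unit noise is $\big(\varepsilon+\ln\frac1{1-\theta},\frac\delta{1-\theta}\big)$-DP.*

*Proof.* Let $\pi_y$ be the posterior of a prior $\pi$ under the constant probe. Two applications of Jensen's inequality give
$$e^{-I_0(\pi)}\le\mathbb E_y\Big(\sum_s\sqrt{\pi(s)\pi_y(s)}\Big)^2=\sum_{s,s'}\pi(s)\pi(s')e^{-\|C(s-s')\|^2/8\sigma^2}.$$
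The right side is at most $1-\gamma(1-\max_s\pi(s))$. So $I_0(\pi)\ge\gamma(1-\max_s\pi(s))$. By (1), some $j$ has $\mathbb E\max_s\pi_j(s)\ge1-\theta$.

Let $\psi(w)=\int(w\,\mathcal N(\mu,1)-e^\varepsilon\mathcal N(0,1))_+$, which is convex and non-decreasing. Keeping only the heaviest component of $P_\pi$ gives $h_+(\pi)\ge\psi(\max_s\pi(s))$. Hence $\delta\ge\mathbb E\,h_+(\pi_j)\ge\psi(1-\theta)$. Divide by $1-\theta$. ∎

### 3.2 Low dimension

Now the examples must share coordinates, and we give them random gradients. In each round, either the output nearly determines the batch or it reveals about $(d/2)\ln(N/d)$ nats.

**Theorem 3.4.** *If $d\ge2$ and $N/d\to\infty$, then*
$$\mathsf{Rand}(N,d,\delta)\ge(R_r(\delta)-o(1))\,\frac{d-1}2\ln\frac Nd .$$

*Proof.* Take any sequence of $(\varepsilon,\delta)$-DP schemes. Put $k=d-1$ and $\Lambda=\ln(N/d)$. Let $B_t=(S_j(t))_j\in\{0,1\}^N$ indicate the batch of round $t$. Draw independent uniform matrices $A_t\in\{\pm k^{-1/2}\}^{k\times N}$, and set
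$$w_t=A_tB_t+\mathcal N(0,\Lambda^2I_k).$$
Let $\mathcal F_t$ be generated by $(A_{\le t},w_{\le t})$. Let $\nu_N$ be the distribution of $\mathrm{Law}(S_j\mid\mathcal F_n)$ for uniform $j$.

*Step 1: $\nu_N$ is nearly feasible.* Fix $j$. In round $t$, give each example $i\ne j$ column $i$ of $A_t$ as its gradient. To each of the first $k$ columns of $C^{-1}y$, add Gaussian noise of covariance $\Lambda^2I-\sigma^2C^{-1}C^{-\top}$. This matrix is eventually positive semidefinite.

The result is $w$ with the contribution of example $j$ removed. That contribution has norm at most $\sqrt n$, so removing it changes the law of $(S,A,w)$ by at most $\sqrt n/\Lambda$ in total variation. The divergences in the proof of Lemma 3.1 change by at most $(1+e^\varepsilon)\sqrt n/\Lambda$. Hence $\nu_N$ is a $(\delta+o(1))$-feasible split.

*Step 2: an uncertain batch costs entropy.* Let $\mu_t=\mathrm{Law}(B_t\mid\mathcal F_{t-1})$, which is independent of $A_t$. Define
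$$u_t=\sum_v\mu_t(v)\,e^{-\|w_t-A_tv\|^2/2\Lambda^2}\le1 .$$
Up to the Gaussian normalizing constant, this is the conditional density of $w_t$. The chain rule therefore gives
$$\mathrm{Ent}(S)\ge\sum_tI(S;w_t\mid\mathcal F_{t-1},A_t)=\sum_t\Big(\mathbb E\ln\frac1{u_t}-\frac k2\Big).\tag{2}$$

Call $v,v'\in\{0,1\}^N$ *far* if they differ in at least $N/\Lambda$ places. Let $F_t$ be the probability that two independent draws from $\mathrm{Law}(B_t\mid\mathcal F_t)$ are far. Bayes' rule and a Gaussian integral give
$$\mathbb E[u_tF_t\mid\mathcal F_{t-1},A_t]=2^{-k/2}\sum_{v,v'\text{ far}}\mu_t(v)\mu_t(v')\,e^{-\|A_t(v-v')\|^2/4\Lambda^2}.$$
For a far pair, the coordinates of $\sqrt k\,A_t(v-v')$ are independent sums of at least $N/\Lambda$ random signs. Each takes any given value with probability at most $\sqrt{\Lambda/N}$. Also $\sum_{i\in\mathbb Z}e^{-i^2/4k\Lambda^2}\le5\Lambda\sqrt k$. So
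$$\mathbb E[u_tF_t]\le(25\Lambda^3k/N)^{k/2}=:e^{-T},\qquad T=(1+o(1))\,k\Lambda/2 .$$

Let $\mathcal U_t=\{F_t\ge1/\Lambda\}$. By Markov's inequality, outside an event of probability at most $1/\Lambda$, the event $\mathcal U_t$ implies $\ln(1/u_t)\ge T-2\ln\Lambda$. Substituting in (2),
$$\mathrm{Ent}(S)\ge\frac{k\Lambda}2\Big(\sum_t\Pr[\mathcal U_t]-o(1)\Big).\tag{3}$$

*Step 3: passing to the limit.* Outside $\mathcal U_t$, two posterior draws have expected Hamming distance at most $2N/\Lambda$. Equivalently, $\sum_j\mathrm{Var}(S_j(t)\mid\mathcal F_t)\le N/\Lambda$. Further conditioning can only reduce expected variance. Writing $\mathrm{var}_t(\pi)$ for the variance of $s(t)$ under $\pi$, we get, for each $a>0$,
$$\nu_N(\mathrm{var}_t>a)\le\Pr[\mathcal U_t]+\frac1{a\Lambda}.$$

Pass to a subsequence on which $\mathrm{Ent}(S)/(k\Lambda/2)$ tends to its lower limit $\ell$ and $\nu_N$ converges weakly to some $\nu$. By Step 1, $\nu$ is a $\delta$-feasible split. The sets $\{\mathrm{var}_t>a\}$ are open, so (3) gives $\sum_t\nu(\mathrm{var}_t>a)\le\ell$. Letting $a\downarrow0$ yields $R_r(\delta)\le\mathbb E_\nu r\le\ell$. ∎

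## 4 Codebook Batching

In this section $S$ has i.i.d. coordinates with law $\pi$. For a given dataset, let $W(y\mid\mathbf s)$ be the output density when $S=\mathbf s$, and let $\overline W(y)$ be its average over $S$. The *information density* is
$$\imath=\ln\frac{W(y\mid S)}{\overline W(y)} .$$

### 4.1 One codebook for all datasets

**Lemma 4.1.** *For $K\ge0$ and $\beta\in(0,1)$, there is a list of $M$ vectors in $\mathcal S^N$, with $\ln M\le K+2\ln(1/\beta)+O(\ln 2N)$, such that a uniform entry $\hat S$ has the following properties.*

1. *$\Pr[\hat S_j=s]\ge\pi(s)-\beta$ for all $j$ and $s$.*
2. *For every dataset in every dimension, the outputs under $S$ and $\hat S$ are within $\Pr[\imath>K]+\beta$ in total variation.*

*Proof.* Fixing $y$ fixes all the gradients, however adaptive they are. So $\ln W(y\mid\mathbf s)$ is a polynomial of degree at most two in the indicators $\mathbf 1[\mathbf s_j=s]$.

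Such polynomials form a space of functions of dimension at most $(Nm)^2$. The family $\mathcal T$ of their positivity sets thus has VC dimension at most $(Nm)^2$. Sauer's lemma gives $|\mathcal T|\le(m^N+1)^{(Nm)^2}$.

Let $\eta=\beta e^{-K/2}$, and draw $M=\lceil2\eta^{-2}\ln(2|\mathcal T|)\rceil$ independent copies of $S$. By the lower-tail Chernoff bound and a union bound, some outcome satisfies
$$\Pr[\hat S\in T]\ge\Pr[S\in T]-\eta\sqrt{\Pr[S\in T]}\qquad\text{for all }T\in\mathcal T .$$
This gives property 1.

For property 2, fix $y$ and put $f_y=W(y\mid\cdot)/\overline W(y)$, so that $\mathbb Ef_y(S)=1$. Apply the last display to $\{f_y>u\}$ and integrate over $0<u<e^K$. By Cauchy–Schwarz,
$$\mathbb Ef_y(\hat S)\ge\mathbb E\min\{f_y(S),e^K\}-\eta e^{K/2}\ge1-\mathbb E\big[f_y(S)\mathbf 1\{f_y(S)>e^K\}\big]-\beta .$$
The total variation distance is the average of $(1-\mathbb Ef_y(\hat S))_+$ over $y\sim\overline W$. It is therefore at most $\Pr[\imath>K]+\beta$. ∎

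It remains to bound $\imath$ with high probability. Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. For any matrix $A$, vectors $v,w$ and $\lambda>0$,
$$\varphi_I(w-Av)\le\det(I+\lambda AA^\top)^{1/2}\,e^{\|v\|^2/2\lambda}\,\varphi_{I+\lambda AA^\top}(w).\tag{4}$$
This holds because $w^\top(I+\lambda AA^\top)^{-1}w=\min_v(\|w-Av\|^2+\|v\|^2/\lambda)$.

### 4.2 Information revealed in low dimension

**Lemma 4.2.** *Fix $\pi$, $q>1$ and $\beta\in(0,1)$. For $d\le N$ and every dataset, with probability at least $1-\beta$,*
$$\imath\le\frac q{q-1}\cdot\frac{r(\pi)\,d}2\ln\frac Nd+O(d).$$

*Proof.* Use the equivalent output $w=C^{-1}y$, and keep the notation $W$ for its density. Let $B_t$ be the batch indicator. Let $G_t\in\mathbb R^{d\times N}$ hold the gradients of round $t$, which are functions of $w_{<t}$. With $\tau=\sigma\|C^{-1}\|_{\rm op}$,
$$W(w\mid S)\le e^{O(d)}\prod_t\varphi_{\tau^2I}(w_t-G_tB_t).$$

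Set $\lambda=qn/2$, and define a reference density $Q^\circ$ round by round. Under it, $w_t$ is Gaussian with mean $G_t\mathbb EB_t$. Its covariance is $\tau^2I+\lambda G_tG_t^\top$ in the $r(\pi)$ undetermined rounds and $\tau^2I$ in the others.

Let $\Pi_t$ project onto the row space of $G_t$, and put $v_t=\Pi_t(B_t-\mathbb EB_t)$. Since $\|G_t\|_F^2\le N$, we have $\det(I+\lambda G_tG_t^\top/\tau^2)\le(1+\lambda N/(d\tau^2))^d$. So (4) gives
$$\frac{W(w\mid S)}{Q^\circ(w)}\le e^{O(d)}\Big(\frac Nd\Big)^{r(\pi)d/2}\exp\Big(\frac1{qn}\sum_t\|v_t\|^2\Big).$$

Now fix $w$, and let $S$ have its prior law. For a standard Gaussian vector $\xi$, Hoeffding's lemma gives
$$\mathbb Ee^{\|v_t\|^2}=\mathbb Ee^{\sqrt2\langle\xi,v_t\rangle}\le\mathbb Ee^{\|\Pi_t\xi\|^2/4}\le2^{d/2}.$$
Apply Hölder's inequality over $t$ and integrate $w$ against $Q^\circ$. Under the true joint law of $(S,w)$, we obtain
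$$\mathbb E\,(W/Q^\circ)^{q-1}=\mathbb E_{w\sim Q^\circ}\mathbb E_S(W/Q^\circ)^q\le e^{O(d)}(N/d)^{q\,r(\pi)d/2}.$$
Finally, $\imath=\ln(W/Q^\circ)+\ln(Q^\circ/\overline W)$ and $\mathbb E[Q^\circ/\overline W]=1$. Apply Markov's inequality to each term with failure probability $\beta/2$. ∎

### 4.3 Information revealed in high dimension

Examples with aligned gradients share their noise, so $\imath$ is not a sum of independent terms. We handle this by passing to a random subset of the examples. At most sampling rates, the subset behaves like separate probes together with one nearly uninformative observation.

**Lemma 4.3.** *Fix $\pi$ and $\eta>0$. As $N\to\infty$, $\Pr[\imath>(I^\star(\pi)+\eta)N]\to0$, uniformly over dimensions and datasets.*

*Proof.* Restrict $\mathcal S$ to the support of $\pi$, and rescale $C$ so that $\sigma=1$. Let $e(S)\in\{0,1\}^{[N]\times\mathcal S}$ be the one-hot encoding of $S$. Then $y_t=A_te(S)+z_t$, where column $(j,s)$ of $A_t$ is $\sum_{u\le t}C_{tu}s(u)g_{j,u}$. The matrix $\Gamma_t=A_t^\top A_t$ is a function of $y_{<t}$ and has trace $O(N)$.

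*Step 1: a matrix estimate.* Let $\Gamma\succeq0$ be indexed by $[N]\times\mathcal S$, with eigenvalues $\gamma_i$ and trace $O(N)$. For $J\subseteq[N]$, let $\Gamma_J$ be its principal submatrix on $J\times\mathcal S$. Write $\mathrm{bd}$ for the block-diagonal part, with one block per example.

For $\rho\in(0,1)$, split $\Gamma=\Gamma^>+\Gamma^\le$ spectrally at the eigenvalue $1/\rho$. For $\lambda\ge1$, define
$$O_J=\Gamma_J^\le-\mathrm{bd}\,\Gamma_J^\le,\qquad\Xi=\Gamma_J^>+(O_J)_+,\qquad\Phi_J^\rho(\Gamma)=\ln\det(I+\lambda\Xi),$$
where $(O_J)_+$ is the positive spectral part. Then $\Xi\succeq0$ and
$$\Gamma_J\preceq\mathrm{bd}\,\Gamma_J+\Xi.\tag{5}$$
Also $\Phi_J^\rho\le\ln\det(I+\lambda\Gamma_J^>)+\lambda\sqrt{m|J|}\,\|O_J\|_F$.

Let $J$ contain each example independently with probability $\rho$. Write $\Gamma^>=U^\top U$, and let $U_J$ keep the columns in $J\times\mathcal S$. Since $\mathbb E_JU_JU_J^\top=\rho UU^\top$, concavity of $\ln\det$ gives
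$$\mathbb E_J\ln\det(I+\lambda\Gamma_J^>)\le\sum_{\gamma_i>1/\rho}\ln(1+\lambda\rho\gamma_i)\le\sum_{\gamma_i>1/\rho}\sqrt{\lambda\rho\gamma_i}.$$
Each off-block entry survives with probability $\rho^2$, so $\mathbb E_J\|O_J\|_F^2\le\rho^2\sum_{\gamma_i\le1/\rho}\gamma_i^2$. By Cauchy–Schwarz,
$$\frac{\mathbb E_J\Phi_J^\rho}{\rho N}\le\frac{\sqrt\lambda}N\sum_{\gamma_i>1/\rho}\sqrt{\gamma_i/\rho}+\lambda\Big(\frac mN\sum_{\gamma_i\le1/\rho}\rho\gamma_i^2\Big)^{1/2}.$$

Let $\rho$ range over $2^{-1},\dots,2^{-L}$. For each $\gamma>0$, geometric series give $\sum_{\rho>1/\gamma}\sqrt{\gamma/\rho}\le4\gamma$ and $\sum_{\rho\le1/\gamma}\rho\gamma^2\le2\gamma$. Hence
$$\frac1L\sum_\rho\frac{\mathbb E_J\Phi_J^\rho(\Gamma)}{\rho N}=O(\lambda/\sqrt L).\tag{6}$$

*Step 2: separate probes.* Let $\theta\in(0,1)$ and $q=1/(1-\theta)$. For a probe, let $f(s)$ be the likelihood ratio of its output under pattern $s$ against pure noise. Let $\|f\|_q$ be its $L^q(\pi)$ norm, and set $V=\sup_{\mathcal A}\mathbb E_{\rm noise}\|f\|_q$. With $\pi_y$ the posterior and $D_q$ the Rényi divergence,
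$$\mathbb E_{\rm noise}\|f\|_q=\mathbb E\exp\big(\theta D_q(\pi_y\|\pi)\big).$$
The function $D_q(\cdot\|\pi)$ lies between 0 and $\ln(1/\min_s\pi(s))$. By Dini's theorem it converges uniformly to $\mathrm{KL}(\cdot\|\pi)$ as $q\downarrow1$. By Hoeffding's lemma we can therefore fix $\theta$ so that
$$\ln V\le\theta\,(I^\star(\pi)+\eta/2).\tag{7}$$

Now give each example in a set $J$ its own output, with independent noise. Allow its gradients to depend on everyone's earlier outputs and on outside randomness. We claim that still
$$\mathbb E_{\rm noise}\prod_{j\in J}\|f_j\|_q\le V^{|J|}.\tag{8}$$

To see this, let $\ell_t(s)$ be the likelihood ratio of round $t$ alone. Define
$$V_n(g_{\le n},f)=\|f\|_q,\qquad V_{t-1}(g_{<t},f)=\sup_{\|g_t\|\le1}\mathbb E_{\rm noise}V_t(g_{\le t},f\ell_t).$$
By induction, these functions are continuous and at most $\sum_sf(s)$. Near-optimal gradients can thus be chosen measurably from a countable dense set, so $V_0\le V$ at $f\equiv1$. Given the past, the examples' noises in round $t$ are independent. So the product of their values $V_t$ is a supermartingale, which proves (8).

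*Step 3: a fixed subset.* Write $\imath=\sum_j\imath_j$, where $\imath_j=\ln(\Pr[S_j\mid y,S_{<j}]/\pi(S_j))$. For fixed $J$ and $\rho$, define
$$Z_J^\rho=\theta\sum_{j\in J}\imath_j-|J|\Big(\ln V+\frac n{2\lambda}\Big)-\frac12\sum_t\Phi_J^\rho(\Gamma_t).$$
We claim that $\mathbb Ee^{Z_J^\rho}\le1$. Condition on the patterns outside $J$.

If $A^\top A\preceq B^\top B$, then $A=TB$ for the contraction $T=AB^+$. An observation $Av+\mathcal N(0,I)$ can then be generated from $Bv+\mathcal N(0,I)$, by applying $T$ and adding noise of covariance $I-TT^\top$. So by (5) we can generate $y_t$, round by round, from:

- a separate output for each $j\in J$, as in Step 2;
- one extra observation $\Xi_t^{1/2}e(S_J)+\mathcal N(0,I)$, where $\Xi_t$ is built from $\Gamma_t$;
- fresh coins.

Define a reference law $Q^\circ$ for this enlarged transcript. Under it the separate outputs are pure noise, the extra observation is $\mathcal N(0,I+\lambda\Xi_t)$, and the coins are unchanged. Since $\|e(S_J)\|^2=|J|$, (4) bounds the density of the transcript given $S_J=\mathbf s$, relative to $Q^\circ$, by
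$$\exp\Big(\frac12\sum_t\Phi_J^\rho(\Gamma_t)+\frac{n|J|}{2\lambda}\Big)\prod_{j\in J}f_j(\mathbf s_j).$$
Therefore, with each $\imath_j$ evaluated at $S_J=\mathbf s$,
$$\mathbb Ee^{Z_J^\rho}\le V^{-|J|}\,\mathbb E_{Q^\circ}\sum_{\mathbf s\in\mathcal S^J}\pi^{\otimes J}(\mathbf s)\,e^{\theta\sum_{j\in J}\imath_j}\prod_{j\in J}f_j(\mathbf s_j).$$
Summing out coordinates in decreasing order shows that $\sum_{\mathbf s}\pi^{\otimes J}(\mathbf s)e^{\sum_{j\in J}\imath_j}=1$. By Hölder's inequality, the inner sum above is at most $\prod_j\|f_j\|_q$. The claim follows from (8).

*Step 4: averaging.* By Jensen's inequality over $J$, $\mathbb E\exp(\mathbb E_JZ_J^\rho)\le1$. Take $L=\lfloor\frac12\log_2N\rfloor$ and $\lambda=L^{1/4}$, so that each $\rho\ge N^{-1/2}$. With probability at least $1-L/N$, we have $\mathbb E_JZ_J^\rho\le\ln N$ for all $L$ values of $\rho$.

Divide by $\rho N$, average over $\rho$, and apply (6) to each realized $\Gamma_t$. This gives
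$$\frac{\theta\,\imath}N\le\ln V+\frac n{2\lambda}+O\Big(\frac\lambda{\sqrt L}\Big)+\frac{\ln N}{\sqrt N}=\ln V+o(1).$$
Together with (7), this proves the lemma. ∎

## 5 The Trade-off Between Privacy and Randomness

### 5.1 Proof of Theorem 2.5

Let $c$ be $r$ or $I^\star$, and fix $\delta'\in(\delta_{\rm amp},\delta)$. Take a finitely supported split $\nu$ attaining $R_c(\delta')$. Fix a small $\beta>0$, and set $\zeta=m\beta/\min_sp(s)$.

For each $\pi$ in the support of $\nu$, Lemma 4.2 or Lemma 4.3 gives a threshold $K_\pi$ with $\Pr[\imath>K_\pi]\le\beta$ for all datasets, once $N$ is large. Lemma 4.1 turns this into a codebook.

**Algorithm 1 (Codebook batching).**

1. With probability $1-\zeta$, draw $\pi\sim\nu$ and output a uniform entry of its codebook. Let $\hat p_j$ be the law of coordinate $j$ in this case.
2. Otherwise, draw each $S_j$ from $(p-(1-\zeta)\hat p_j)/\zeta$, by inverse transform sampling from one shared uniform variable.

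**Marginals:** Lemma 4.1 gives $\hat p_j\le p+m\beta\le(1+\zeta)p$. So line 2 uses valid distributions, and every marginal is exactly $p$.

**Privacy:** Consider the ideal scheme that draws $\pi\sim\nu$ and then i.i.d. patterns from $\pi$. It is $(\varepsilon,\delta')$-DP by Lemma 2.2 and joint convexity of $H_{e^\varepsilon}$. On every dataset, Algorithm 1 changes the output law by at most $2\beta+\zeta$ in total variation. It is thus $(\varepsilon,\delta'+(1+e^\varepsilon)(2\beta+\zeta))$-DP, and hence $(\varepsilon,\delta)$-DP for small $\beta$.

**Entropy:** Line 2 has at most $Nm$ outcomes, so $\mathrm{Ent}(S)\le\mathbb E_\nu K_\pi+O(\ln N)$.

*Part (a).* Here $\ln N=o(d\ln(N/d))$. Use Lemma 4.2, and let $N\to\infty$, then $q\to\infty$, then $\delta'\uparrow\delta$. Continuity of $R_r$ gives the upper bound. Theorem 3.4 gives the lower bound, and Lemma 2.4 gives the limit at $\delta_{\rm amp}$.

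*Parts (b) and (c).* Use Lemma 4.3 in the same way, with $\eta\downarrow0$. Theorem 3.2 gives the lower bounds, and $I^\star=I_0$ for diagonal $C$. As $\delta\downarrow\delta_{\rm amp}$, Lemma 2.4 gives $R_{I^\star}(\delta)\to I^\star(p)$ and $R_{I_{\mathcal A}}(\delta)\to I_{\mathcal A}(p)$ for each probe. So both constants in (b) tend to $I^\star(p)$.

*Part (d).* For $d\le N$, Algorithm 1 with $c=r$ and $q=2$ has entropy $O(d\ln(1+N/d))$. For $d>N$, independent batching has entropy $O(N)$, which is of the same order.

For the lower bound, $R_r(\delta)>0$ by Lemma 2.4. Theorem 3.4 holds along every sequence with $N/d\to\infty$. So there is a constant $M_0$ such that $\mathsf{Rand}=\Omega(d\ln(N/d))$ for all $2\le d\le N/M_0$. Monotonicity in $d$ gives $\Omega(N)$ for larger $d$. ∎

**Sampling in linear time:** In parts (b) and (c), the construction does not depend on $d$. We can therefore apply it independently to blocks of a large constant size, and come arbitrarily close to the same rate. Privacy is preserved: after conditioning on the other blocks, their contributions are functions of earlier outputs and can be subtracted.

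### 5.2 An example at CIFAR-10 scale

The CIFAR-10 experiments in [1] use $N=50{,}000$, $b=100$ and $E=20$. Take $C=I$, $\sigma=2$ and any $d\ge N$. In Corollary 3.3, $\mu=\sqrt{20}/2$, which is exactly the Gaussian parameter of deterministic batching. Also $\gamma=1-e^{-5/4}$.

A 256-bit seed gives
$$\theta\le\frac{256\ln2}{50{,}000\,(1-e^{-5/4})}<0.004975 .$$
So $1/(1-\theta)<1.005$, which proves the claim in Section 1.1.2. The attack uses constant, mutually orthogonal gradients. It applies to any map from seeds to batches with uniform marginals.
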